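# Dimension dependence of the Gauss-Newton-Potra method for nonlinear least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for the Gauss-Newton-Potra method impose conditions on divided differences of the nondifferentiable part $G$ of the residual. We ask what is required of $G$ itself as the number $p$ of unknowns grows. Consider normalized zero-residual problems, and let $\ell$ be the Lipschitz constant of $G$ after a linear map is subtracted. With coordinatewise divided differences, the largest $\ell$ that guarantees local convergence has exact order $p^{-1/2}$. For divided differences that are exact on affine maps and use $N$ nearby nodes chosen independently of $G$, the best order is $\sqrt{\ln N/p}$, provided $p^2\le N\le e^p$. Random nodes allow an absolute constant with high probability. For smooth $G$ and coordinatewise differences, we find the worst-case convergence radius up to an absolute factor.

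*Keywords:* least squares problem; Gauss-Newton-Potra method; divided differences; convergence radius; dimension dependence.

## 1. Introduction

Let $H=F+G:\mathbb R^p\to\mathbb R^m$, $m\ge p$, where $F$ is continuously differentiable and $G$ is continuous. To minimize $\frac12\|H(x)\|^2$, Shakhno, Yarmola and Shunkin [1] study the method

$$x_{k+1}=x_k-(A_k^TA_k)^{-1}A_k^TH(x_k),\qquad A_k=F'(x_k)+P(x_k,x_{k-1},x_{k-2}),\tag{1}$$

where $P(x,y,z)=G(x,y)+G(z,x)-G(z,y)$ is Potra's operator [2]. The standard computable divided difference is the coordinatewise one [3]:

$$G(x,y)e_j=\frac{G(x_1,\dots,x_j,y_{j+1},\dots,y_p)-G(x_1,\dots,x_{j-1},y_j,\dots,y_p)}{x_j-y_j}.\tag{2}$$

The theorems of [1], like those for related methods [4, 5, 6], assume Lipschitz or $\omega$-conditions on the divided differences. The dimension does not appear in them. However, least squares problems are posed in the Euclidean norm, while the columns of (2) are computed at different points. It is therefore natural to ask: **how small must the nondifferentiable part be for (1) to converge in dimension $p$, and can another divided difference do better?**

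We normalize the smallest singular value of the linear part of $H$ to be at least 1. For zero residual we obtain the following answers.

- With (2), the admissible Lipschitz constant of $G$, modulo linear maps, lies between $1/(6\sqrt p+1)$ and $2/\sqrt{p-1}$ (Theorem 2). At the upper value, (1) can diverge from an open cone of initial points, although $H$ is then close to the identity for large $p$.
- A dimension-free bound requires exponentially many nodes if they are chosen deterministically, nearby and independently of $G$ (Theorem 3). With high probability, $O(p+\ln(k+1))$ random nodes at step $k$ suffice (Theorem 4).
- If $H'$ and $G'$ are $L$-Lipschitz and $G''$ is $K$-Lipschitz, the worst-case radius with (2) has order $(L+\min\{L\ln p,\sqrt{K\ln p}\})^{-1}$ for $p\ge2$ (Corollary 1).

The closest earlier results concern matrix estimates. The bound $\sqrt p$ for (2) is known in the setting of Itoh-Abe discrete gradients [7, Lemma 3.3]. For quadratic $G$, formula (2) is a triangular truncation, whose logarithmic norm goes back to [8] and is applied to coordinate descent in [9]. Lemma 1 below is the classical Rademacher-Menshov argument and serves only as a tool. Lemma 2 borrows bisection by mass from Christ and Kiselev [10]. Concentration for random central differences is used in [11], and a different obstruction to deterministic nonsmooth algorithms is proved in [12]. We have not found the thresholds, the radius or the divergence example in the literature.

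## 2. Convergence analysis

Norms are Euclidean or spectral. We write $\Omega(x,r)$ for an open ball, $\sigma_{\min}$ for the smallest singular value, and $d_k=\|x_k-x^*\|$. Put $\Lambda=1+\lfloor\log_2p\rfloor$.

We begin with smooth $G$. For $s\in[0,p]$, let $D(s)$ be the diagonal matrix with entries $\min\{1,\max\{0,s-j+1\}\}$. Then (2) reads

$$G(x,y)e_j=\int_{j-1}^{j}\partial_jG\big(y+D(s)(x-y)\big)\,ds,\tag{3}$$

which also defines the column when $x_j=y_j$. For $h\in\mathbb R^p$, let $\nu_h$ be the measure with density $h_j^2$ on $[j-1,j]$. Its mass is $\|h\|^2$, and

$$\|(D(s')-D(s))h\|^2\le\nu_h([s,s']),\qquad s\le s'.\tag{4}$$

**Lemma 1.** *Let $\nu$ be a finite atomless measure on $[\alpha,\beta]$, and let $u:[\alpha,\beta]\to\mathbb R^p$ satisfy $\|u(s')-u(s)\|^2\le\nu([s,s'])$ for $s\le s'$. Let $s_0$ be either endpoint. For any $S\subseteq\{1,\dots,p\}$ and points $s_j\in[\alpha,\beta]$,*

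$$\sum_{j\in S}\langle u(s_j)-u(s_0),e_j\rangle^2\le\Lambda^2\nu([\alpha,\beta]).$$

*Proof.* After reflection and relabelling, assume $s_0=\alpha$, $S=\{1,\dots,q\}$ and $s_1\le\dots\le s_q$. Put $u_j=u(s_j)$ and $j_i=2^i\lfloor j/2^i\rfloor$. Then

$$u_j-u_0=\sum_{i=0}^{\Lambda-1}(u_{j_i}-u_{j_{i+1}}).$$

For fixed $i$, the distinct nonzero terms are increments of $u$ over nonoverlapping intervals. Grouping the indices $j$ by interval and using Bessel's inequality gives $\sum_j\langle u_{j_i}-u_{j_{i+1}},e_j\rangle^2\le\nu([\alpha,\beta])$. Now apply the triangle inequality in $i$. □

**Lemma 2.** *Let the divided differences be given by (3). If $G'$ is $L$-Lipschitz, then*

$$\|P(x,y,z)-G'(x)\|\le\Lambda L(\|x-y\|+\|y-z\|+\|z-x\|).\tag{5}$$

*If $G''$ is $K$-Lipschitz, then*

$$\|P(x,y,z)-G'(x)\|\le(2+\sqrt2)\Lambda K\|x-y\|\,\|x-z\|.\tag{6}$$

*Proof.* It suffices to treat $g=\langle w,G\rangle$ for a unit vector $w$. By Minkowski's inequality, we may replace the integral in (3) by its integrand at $s_j=j-1+t$, with $t\in[0,1]$ fixed.

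Lemma 1 and (4), applied to $u(s)=\nabla g(y+D(s)(x-y))$, show that $G(x,y)$ is within $\Lambda L\|x-y\|$ of both $G'(x)$ and $G'(y)$. Thus (5) follows from

$$P-G'(x)=[G(x,y)-G'(x)]+[G(z,x)-G'(z)]-[G(z,y)-G'(z)].$$

For (6), put $a=z-x$, $b=y-x$ and $U(s,s')=\nabla g(x+D(s)a+b-D(s')b)$. Define

$$\Phi([\alpha,\beta],[\alpha',\beta'])=U(\beta,\alpha')-U(\alpha,\alpha')-U(\beta,\beta')+U(\alpha,\beta').$$

This expression is additive in each interval, and (4) gives

$$\|\Phi(I,I')\|^2\le K^2\nu_a(I)\nu_b(I').\tag{7}$$

For $s\in I=[\alpha,\beta]$, put $T_I(s)=\Phi([\alpha,s],[s,\beta])$. By (3), the vector to be estimated has, up to sign, the entries $\langle T_{[0,p]}(s_j),e_j\rangle$.

Bisect $[0,p]$ repeatedly into intervals of equal $\nu_a$-mass, assigning each $s_j$ to one interval of each generation. If $I=[\alpha,\beta]$ has left and right halves $I^-$ and $I^+$, then

$$T_I(s)-T_{I^-}(s)=\Phi([\alpha,s],I^+)\quad(s\in I^-),$$
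$$T_I(s)-T_{I^+}(s)=\Phi(I^-,[s,\beta])\quad(s\in I^+).$$

By (7), Lemma 1 applies to both curves on the right. Each contributes at most $\Lambda^2K^2\nu_a(I^-)\nu_b(I^+)$ to the sum of squares.

In generation $i=0,1,\dots$ we have $\nu_a(I^-)=2^{-i-1}\|a\|^2$ and $\sum_I\nu_b(I^+)\le\|b\|^2$. Hence this generation contributes a vector of norm at most $2^{-i/2}\Lambda K\|a\|\|b\|$. The remainders $T_I(s_j)$ tend to zero by (7). Summing over $i$ proves (6). □

**Theorem 1.** *Let $H'$ and $G'$ be $L$-Lipschitz and $G''$ be $K$-Lipschitz on $\mathbb R^p$, where $K=\infty$ means that nothing is assumed about $G''$. Suppose that*

$$H'(x^*)^TH(x^*)=0,\qquad\|H(x^*)\|\le\eta,\qquad\sigma_{\min}(H'(x^*))\ge1.$$

*Put $\Delta(r)=\Lambda\min\{6Lr,14Kr^2\}$ and $s(r)=1-Lr-\Delta(r)$. If $r>0$ satisfies $s(r)>0$ and*

$$q(r):=\frac{\Delta(r)+Lr/2}{s(r)}+\eta\,\frac{L+\Delta(r)/r}{s(r)^2}<1,$$

*then for all initial points in $\Omega(x^*,r)$, method (1), (3) is well defined, stays in this ball and converges to $x^*$.*

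*Proof.* Suppose $\rho_k=\max\{d_k,d_{k-1},d_{k-2}\}<r$. By Lemma 2,

$$\delta_k:=\|A_k-H'(x_k)\|\le\Delta(r)\rho_k/r.$$

Hence $\sigma_{\min}(A_k)\ge s(r)$. With $A_k^+=(A_k^TA_k)^{-1}A_k^T$, we have

$$x_{k+1}-x^*=A_k^+\big[A_k(x_k-x^*)-H(x_k)+H(x^*)\big]-(A_k^TA_k)^{-1}(A_k-H'(x^*))^TH(x^*).$$

Therefore

$$d_{k+1}\le\frac{(\delta_k+Ld_k/2)d_k}{s(r)}+\eta\,\frac{Ld_k+\delta_k}{s(r)^2}\le q(r)\rho_k,$$

and the assertion follows by induction. □

For $K<\infty$ we have $q(0+)=L\eta$, so the residual condition $L\eta<1$ suffices for local convergence in every dimension.

**Corollary 1.** *Let $L>0$ and $0\le K\le\infty$. Let $R$ be the supremum of the radii from which (1), (3) is well defined and converges to $x^*$ for all problems in Theorem 1 with $\eta=0$. Then, with an absolute constant $C$,*

$$\frac1{24Q}\le R\le\frac CQ,\qquad Q=L+\min\{\Lambda L,\sqrt{\Lambda K}\}.$$

*Proof.* For $r=1/(24Q)$ we have $Lr\le1/24$ and $\Delta(r)\le1/4$, so $q(r)<1$. The upper bound is proved in Example 1. □

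We now drop differentiability of $G$.

A *rule with $N$ nodes* assigns to each pair $x,y$ at most $N$ points, independently of $G$. It computes $G(x,y)$ from the values of $G$ at these points, possibly nonlinearly. We require that:

- for $x\ne y$, the nodes lie within $c\|x-y\|$ of $x$, where $c$ does not depend on $x,y$;
- $G(x,y)(x-y)=G(x)-G(y)$;
- $G(x,y)=J$ whenever $G$ is affine with linear part $J$.

Put $\rho(x,y)=\|x-y\|$ for $x\ne y$ and $\rho(x,x)=1$. In (2), we now replace a column with $x_j=y_j$ by the difference quotient with step $\rho(x,y)e_j$ at the same point. This gives a rule with $p+1$ nodes.

A problem belongs to the class $\mathcal C(\ell)$ if $H(x^*)=0$ and, for some matrix $J$ unknown to the method,

$$\operatorname{Lip}\big(x\mapsto G(x)-Jx\big)\le\ell,\qquad\sigma_{\min}(F'(x^*)+J)\ge1.$$

The *tolerance* of a rule is the supremum of all $\ell$ with the following property: for every problem in $\mathcal C(\ell)$, method (1) is well defined and converges to $x^*$ from all initial points in some neighbourhood of $x^*$.

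**Lemma 3.** *Consider a problem in $\mathcal C(\ell)$, and let $(6\kappa+1)\ell<1$. There exist $r>0$ and $q<1$ such that the following holds. If $d_k<r$ and the three divided differences in $A_k$ are within $\kappa\ell$ of $J$, then $A_k$ has full rank and $d_{k+1}\le qd_k$.*

*Proof.* Put $J_*=F'(x^*)+J$ and $\epsilon=\sup_{\Omega(x^*,r)}\|F'-F'(x^*)\|$. Then

$$\|A_k-J_*\|\le3\kappa\ell+\epsilon,\qquad\|H(x_k)-J_*(x_k-x^*)\|\le(\ell+\epsilon)d_k.$$

Since $x_{k+1}-x^*=A_k^+[A_k(x_k-x^*)-H(x_k)]$, we may take

$$q=\frac{(3\kappa+1)\ell+2\epsilon}{1-3\kappa\ell-\epsilon}.$$

For small $r$ the denominator is positive and $q<1$. □

**Theorem 2.** *For $p\ge2$, the tolerance $\ell_p$ of rule (2) satisfies*

$$\frac1{6\sqrt p+1}\le\ell_p\le\frac2{\sqrt{p-1}}.$$

*Moreover, for $F(x)=x$ there is a piecewise linear, positively homogeneous $G$ with $\operatorname{Lip}G\le2/\sqrt{p-1}$ such that, for a nonempty open cone of triples $(x_0,x_{-1},x_{-2})$, method (1) is well defined and $\|x_k\|\to\infty$.*

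*Proof.* Each column of $G(x,y)-J$ has norm at most $\ell$, so Lemma 3 applies with $\kappa=\sqrt p$. The map $G$ is constructed in Example 2. Since the cone meets every neighbourhood of the origin, the upper bound follows. □

We shall use three standard facts.

1. For a uniformly random unit vector $v\in\mathbb R^p$ and a fixed unit vector $u$, $\mathbb P(|\langle v,u\rangle|>\varepsilon)\le2e^{-p\varepsilon^2/2}$ [13, Lemma 2.2].
2. A real Lipschitz function on a subset of $\mathbb R^p$ extends to $\mathbb R^p$ with the same constant [14].
3. The unit sphere of $\mathbb R^d$ has a $\frac12$-net of at most $5^d$ points [15].

**Theorem 3.** *Every rule with $N$ nodes has tolerance at most $2\sqrt{\ln(3N)/p}$. If $p\ge6$ and $p^2\le N\le e^p$, some rule with $N$ nodes has tolerance at least $c_1\sqrt{\ln N/p}$, where $c_1>0$ is absolute.*

*Proof.* Put $\varepsilon=2\sqrt{\ln(3N)/p}$, $a_n=4^{-n}e_1$ and $\Omega_n=\Omega(a_n,4^{-n}/2)$. These balls have disjoint closures and do not contain $0$.

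For each $n$, choose three distinct initial points close to $a_n$, and let $X_n$ be the set of nodes used in $A_0$. It has at most $3N$ points. Fact 1 and a union bound over fewer than $9N^2/2$ pairs give a unit vector $v_n$ with

$$|\langle v_n,a-a'\rangle|\le\varepsilon\|a-a'\|,\qquad a,a'\in X_n.$$

Take the initial points so close to $a_n$ that $\|a-a_n\|\le\varepsilon\operatorname{dist}(a,\mathbb R^p\setminus\Omega_n)$ on $X_n$. The function equal to $\langle v_n,a-a_n\rangle$ on $X_n$ and to $0$ outside $\Omega_n$ is then $\varepsilon$-Lipschitz. Extend it to $g_n$ by Fact 2, and put

$$F(x)=x,\qquad G=-\sum_ng_nv_n.$$

Then $G(0)=0$. Also $G$ is $\varepsilon$-Lipschitz, because a segment joining two different balls contains a point outside all of them. On $X_n$, the map $G$ agrees with an affine map whose linear part is $-v_nv_n^T$. Hence $A_0=I-v_nv_n^T$ is singular for initial points arbitrarily close to $x^*=0$. This proves the first assertion.

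For the second, let $d=\lfloor\log_5((N-2)/p)\rfloor$. The assumptions give $1\le d\le p$ and $d\ge\ln N/(6\ln5)$. Split the coordinates into $n=\lceil p/d\rceil$ groups of size at most $d$. Let $\mathcal U$ be the union of $\frac12$-nets, as in Fact 3, of the unit spheres of these coordinate subspaces. Then $|\mathcal U|\le p5^d\le N-2$, and

$$\max_{u\in\mathcal U}|\langle v,u\rangle|\ge\frac{\|v\|}{2\sqrt n},\qquad v\in\mathbb R^p.\tag{8}$$

With $\rho=\rho(x,y)$, let the matrix $B$ minimize

$$\max_{u\in\mathcal U}\big\|Bu-\rho^{-1}\big(G(x+\rho u)-G(x)\big)\big\|.$$

The matrix $J$ gives a value at most $\ell$, so $\|(B-J)u\|\le2\ell$ on $\mathcal U$. Applying (8) to $v=(B-J)^Tw$ with $\|w\|=1$ gives $\|B-J\|\le4\sqrt n\,\ell$.

Put $G(x,x)=B$, and for $x\ne y$ make the usual rank-one secant correction

$$G(x,y)=B+\frac{\big(G(x)-G(y)-B(x-y)\big)(x-y)^T}{\|x-y\|^2}.\tag{9}$$

With $h=(x-y)/\|x-y\|$, the matrix $G(x,y)-J$ is the sum of $(B-J)(I-hh^T)$ and a term of norm at most $\ell$. Thus

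$$\|G(x,y)-J\|\le\|B-J\|+\ell.\tag{10}$$

The case $\ell=0$ shows exactness on affine maps. Lemma 3 with $\kappa=4\sqrt n+1$ completes the proof. □

In particular, a tolerance $\ell$ requires $N\ge\frac13e^{p\ell^2/4}$. Random nodes remove this obstruction.

At step $k$, put $n_k=\lceil32(p+2\ln(k+1))\rceil$. For each of the three divided differences, draw a new $p\times n_k$ matrix $U$ with independent standard normal entries and columns $u_i$. Let $V$ have the columns

$$\frac{G(x+\rho u_i)-G(x-\rho u_i)}{2\rho},\qquad\rho=\rho(x,y).$$

Set $B=VU^T(UU^T)^{-1}$, and define $G(x,y)$ by (9), with $G(x,x)=B$.

**Theorem 4.** *For every problem in $\mathcal C(\ell)$ with $\ell<1/55$, there exist $r>0$ and $q<1$ such that the following holds. For any initial points in $\Omega(x^*,r)$, with probability at least $1-10e^{-p}$, method (1) with these random divided differences is well defined and $d_{k+1}\le qd_k$ for all $k\ge0$.*

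*Proof.* Condition on the past and write $n=n_k$. We use two results from [15]. An $\ell$-Lipschitz function of a standard normal vector exceeds its mean by more than $\ell t$ with probability at most $e^{-t^2/2}$. Also,

$$\mathbb P\big(\sigma_{\min}(U)<\sqrt n-\sqrt p-t\big)\le e^{-t^2/2}.$$

Put $W=V-JU$. Its $i$-th column is an odd $\ell$-Lipschitz function of $u_i$. The columns are therefore independent and centred, with second moments at most $\ell^2p$. For a fixed unit vector $a\in\mathbb R^n$, it follows that $\mathbb E\|Wa\|\le\ell\sqrt p$. By the Cauchy-Schwarz inequality, $\|Wa\|$ is an $\ell$-Lipschitz function of $U$ in the Frobenius norm.

Take $t=2\sqrt n$ and a union bound over a $\frac12$-net. Except with probability $5^ne^{-2n}\le e^{-n/32}$,

$$\|W\|\le2\ell(\sqrt p+2\sqrt n).$$

Except with probability $e^{-n/32}$, also $\sigma_{\min}(U)\ge\frac34\sqrt n-\sqrt p$. Since $n\ge32p$, these bounds give

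$$\|B-J\|\le\|W\|/\sigma_{\min}(U)\le8\ell.$$

By (10), $\|G(x,y)-J\|\le9\ell$. The probability that this fails for some divided difference at some step is at most

$$\sum_{k\ge0}6e^{-n_k/32}\le\pi^2e^{-p}<10e^{-p}.$$

Now apply Lemma 3 with $\kappa=9$. □

## 3. Examples

The following exact computations complete the proofs of Corollary 1 and Theorem 2.

**Example 1 (the radius for smooth problems).** For $G=0$ and $F(w)=w-\frac L2w_1^2e_1$, the point $(2/L)e_1$ is a second zero. Hence $R\le2/L$. This settles the cases $p\le4$ and $K=0$.

Let $p\ge5$, $K>0$ and $n=\lfloor(p-1)/2\rfloor$. Order the coordinates as $w=(\xi_1,\zeta_1,\dots,\xi_n,\zeta_n,\tau)$, inserting one idle coordinate before $\tau$ if $p$ is even.

Let $E_{jl}=1/(\pi(j-l))$ for $j\ne l$ and $E_{jj}=0$. Hilbert's inequality gives $\|E\|\le1$. Fix a smooth function $\chi$ equal to 1 on $(-\infty,2]$ and to 0 on $[3,\infty)$, and put

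$$\gamma(w)=\tau\langle E\xi,\zeta\rangle\,\chi(\|w\|^2).$$

The norms of $\gamma''$ and $\gamma'''$ are bounded by an absolute constant $c_0$. The gradient of $\gamma$ vanishes wherever two of $\xi,\zeta,\tau$ vanish.

Let $y=e_p$, and let $z$ have all $\xi_j=n^{-1/2}$ and all other coordinates zero. By (3),

$$\gamma(0,y)=\gamma(z,0)=0,\qquad\gamma(z,y)=\phi^T.$$

Here the $\zeta_j$-entry of $\phi$ is $(\pi\sqrt n)^{-1}\sum_{i<j}1/i$, and its other entries vanish. Comparing the quadratic and arithmetic means gives

$$\|\phi\|\ge\frac1\pi\sum_{i=2}^n\frac1i\ge c_2\Lambda,$$

with $c_2>0$ absolute. Put $v=\phi/\|\phi\|$ and

$$\rho=\max\left\{\frac{2c_0}{L\|\phi\|},\sqrt{\frac{c_0}{K\|\phi\|}}\right\},\qquad x_0=2\rho v,\quad x_{-1}=x_0+\rho y,\quad x_{-2}=x_0+\rho z.$$

For $0<\theta<1$, let $\bar x=-\theta x_0/(1-\theta)$ and

$$G(w)=\frac{\theta\rho}{\|\phi\|}\,\gamma\Big(\frac{w-x_0}\rho\Big)v,\qquad F(w)=w-\chi\Big(\frac{12\|w-\bar x\|^2}{\|\bar x\|^2}\Big)\bar x.$$

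Then $\operatorname{Lip}G'\le L/2$ and $\operatorname{Lip}G''\le K$. For $\theta$ close to 1, also $\operatorname{Lip}F'\le L/2$. Both $x^*=0$ and $\bar x$ are zeros of $H$ with Jacobian $I$.

We have $H(x_0)=x_0$ and $A_0=I-\theta vv^T$, so $x_1=\bar x$. The gradient of $\gamma$ vanishes along all paths (3) used in $A_1$ and $A_2$. Thus $A_1=A_2=I$ and $x_2=x_3=\bar x$. By continuity and Theorem 1 at $\bar x$, all nearby initial triples also converge to $\bar x\ne x^*$.

The initial points lie in $\Omega(0,3\rho)$, so $R\le3\rho$. Together with $R\le2/L$, this gives $R\le C/Q$.

For quadratic $G$, Corollary 1 gives a radius independent of $p$. The Gauss-Newton-Secant method, with $A_k=F'(x_k)+G(x_k,x_{k-1})$, has no such radius. Indeed, for $F(w)=w$, $G(w)=-L\langle E\xi,\zeta\rangle v$, $x_{-1}=0$ and $x_0=z/(L\|\phi\|)$, its first matrix is the singular matrix $I-vv^T$.

**Example 2 (divergence under a small nondifferentiable term).** Let $p=2n$ and $w=(s_1,t_1,\dots,s_n,t_n)$. For odd $p$, use the example in dimension $p-1$ and add an idle coordinate. Put

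$$\psi(s,t)=\max\Big\{0,\min\Big\{s,\frac{6s-8|t|}5\Big\}\Big\}.$$

This function is 2-Lipschitz. It equals $s$ for $s\ge8|t|$ and vanishes for $3s\le4|t|$. Define

$$b_\pm=(\pm1,1,\dots,\pm1,1),\qquad g_\pm(w)=\max_i\psi(\pm s_i,t_i),$$

$$F(w)=w,\qquad G(w)=\frac{g_+(w)b_-+g_-(w)b_+}{p}.$$

At almost every point, each gradient $\nabla g_\pm$ has norm at most 2, and is either zero or supported in one block with $\pm s_i>0$. The two gradients are thus orthogonal, so $(g_+,g_-)$ is 2-Lipschitz. Since $b_+$ and $b_-$ are orthogonal and have norm $\sqrt p$,

$$\operatorname{Lip}G\le2/\sqrt p.$$

Take $x=\tau b_+$, $y=\tau'b_-$ and $z=\tau''b_+$, where $\tau>8\tau'$ and $\tau'>\tau''>0$. Each node in (2) has at most one block that mixes coordinates of the two arguments. On every unmixed block, both functions $\psi(\pm s,t)$ vanish.

For $G(z,x)$ and $G(z,y)$, the mixed blocks are $(\tau'',\tau)$ and $(\tau'',\tau')$. Both functions vanish there too, so $G(z,x)=G(z,y)=0$.

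For $G(x,y)$, the mixed block is $(\tau,\tau')$. Hence the values of $G$ at successive nodes alternate between $0$ and $\tau b_-/p$. Therefore $A=I+b_-\phi^T$, where now

$$\phi_{2i-1}=\frac{\tau}{p(\tau+\tau')},\qquad\phi_{2i}=-\frac{\tau}{p(\tau-\tau')}.$$

Direct summation gives

$$\mu:=\langle\phi,b_-\rangle=-\frac{\tau^2}{\tau^2-\tau'^2}\ne-1,\qquad\langle\phi,x\rangle=\tau'\mu.$$

Thus $A$ is invertible. Since $G(x)=0$, the next iterate is

$$x-A^{-1}x=\frac{\langle\phi,x\rangle}{1+\mu}\,b_-=\frac{\tau^2}{\tau'}\,b_-.\tag{11}$$

Changing the signs of all $s_i$ gives the same formula with $b_+$ and $b_-$ exchanged. The ratio $\tau/\tau'$ is preserved at every step. For instance,

$$x_k=9^k\big((-1)^k,1,\dots,(-1)^k,1\big),\qquad k\ge-2,$$

is a trajectory of (1).

This divergence persists under perturbation. Every inequality $3s<4|t|$ used above is strict. Hence for nearby triples we still have $G(x)=0$ and $A=I+b_-\phi^T$, with $\phi$ continuous in the triple. The next iterate therefore lies exactly on the ray through $b_-$ and depends continuously on the data.

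After three steps, all three current points lie on the two rays, with successive ratios greater than 8. From then on (11) applies, and $\|x_k\|\to\infty$. Homogeneity extends this open set of initial triples to an open cone.

In this example $P(x_k,x_{k-1},x_{k-2})=G(x_k,x_{k-1})$ and $F$ is linear. So, with (2), all four methods compared in [1] produce these divergent iterates. For $p\ge6$, the simple iteration $x_{k+1}=-G(x_k)$ converges to the unique solution from every point.

## 4. Conclusions

With coordinatewise divided differences, dimension costs the Gauss-Newton-Potra method at most a logarithmic factor in the radius for smooth zero-residual problems. For nondifferentiable ones, it costs a factor of order $\sqrt p$ in the admissible Lipschitz constant. Polynomially many deterministic nodes recover at most a factor of order $\sqrt{\ln p}$, while random nodes remove the loss with high probability.

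The absolute constants are not optimized. The upper bound in Theorem 3 rests on a singular first step, and it does not cover nodes adapted to the values of $G$. We claim only linear convergence for the rules constructed in Theorems 3 and 4.
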